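# Crowded transport sets a sharp worst-case limit on local synaptic regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons can tune the density of ion channels along their dendrites by degrading, under local feedback, the cargo delivered from the soma. We ask how strong this feedback can be when the cargo competes for space. We assume a common channel turnover rate, sufficiently fast local adaptation and weak global feedback. An equilibrium with positive synthesis is then exponentially stable at every local loop gain $h$. Its worst-case region of attraction, however, has a sharp transition at $h_*=3.92\ldots$, the positive root of $(1+h)\ln(1+h)=2h$. Below $h_*$, the region contains a ball whose radius is independent of the size of the neuron, its topology and its monotone transport law. Above $h_*$, and for fast cargo turnover, there are unbranched dendrites with exclusion-type transport that have periodic orbits arbitrarily close to the stable equilibrium. For an unsaturated local controller, $1/h$ is the relative set-point error, so the uniform guarantee is lost at an error of 25.5%. We also prove global convergence when the loop gain, measured over the whole range of concentrations, is below 2.

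## 1. Introduction

A neuron must keep replacing the ion channels and receptors in its dendrites. It adjusts their synthesis to its average electrical activity (Turrigiano, 2008; O'Leary et al., 2014), and motor proteins carry the precursors to the sites where they are used. The tracks have limited room, and motors are known to form traffic jams on them (Leduc et al., 2012).

Aljaberi et al. (2021) modeled this supply system with two controllers:

(i) a *global* controller, which sets somatic synthesis from the calcium error;

(ii) *local* controllers, which set the degradation of precursors from the channel density nearby.

For linear transport, they proved local exponential stability when the first controller is weak and the second is fast. Their simulations use large local gains to bring the channel densities close to their set points. They left open what happens when compartments saturate, and how topology constrains the behavior. Earlier studies of crowded trafficking do not include the local controllers (Aljaberi et al., 2019, 2020).

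The usual tool for such networks is that monotone transport does not expand $\ell^1$ distances (Crandall and Tartar, 1980; Como, 2017). This property underlies, for example, the tuning rule of Agner and Rantzer (2024) for decentralized control of capacity-limited networks. Applied to our problem, it certifies local loop gains below 1. It does not tell us whether larger gains are actually unsafe.

We determine the exact limit for fast adaptation, weak global feedback and a common channel turnover rate. Firstly, we show that the linearization imposes no limit (Theorem 1). Secondly, we prove a nonlinear criterion that holds for every topology and every monotone transport law. It reaches the gain $h_*=3.92\ldots$ near the equilibrium and the gain 2 globally (Theorem 2). Finally, we show that $h_*$ cannot be increased, even for unbranched dendrites with the standard exclusion law (Theorem 3).

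Section 2 presents the model and Section 3 the stability results. Section 4 treats oscillations and the resulting limit on accuracy. The proofs are collected after the conclusions.

## 2. Crowded transport and homeostasis

### 2.1 Transport with finite capacity

The neuron consists of finitely many compartments, and compartment 1 is the soma. Compartment $i$ has capacity $\kappa_i\in(0,\infty]$, with $\kappa_1=\infty$. Its precursor concentration $m_i$ and channel concentration $g_i$ obey

$$\dot m_i=\sum_{j\ne i}\big(\phi_{ji}(m_j,m_i)-\phi_{ij}(m_i,m_j)\big)-\omega_im_i+\mathbf 1_{i=1}\,u^+,\tag{1}$$

$$\dot g_i=s_im_i-\omega_gg_i .\tag{2}$$

Here $u$ is the synthesis command, $x^\pm=\max(\pm x,0)$, and $s_i>0$. The channel turnover rate $\omega_g>0$ is the same in all compartments.

*Standing Assumption.* Each flux $\phi_{ij}\ge0$ is $C^1$, nondecreasing in $m_i$ and nonincreasing in $m_j$. It vanishes when $m_i=0$ or $m_j=\kappa_j$.

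The main example is the exclusion law, of the type used by Aljaberi et al. (2020):

$$\phi_{ij}=v_{ij}\,m_i\,(1-m_j/\kappa_j).\tag{3}$$

Infinite capacities give back linear transport.

### 2.2 Global and local feedback

We take both controllers from Aljaberi et al. (2021). The global one is

$$\dot u=k_G\big([Ca^{2+}]_{\rm target}-\psi(c^Tg)\big)-\gamma_Gu ,\tag{4}$$

where $c\ge0$ and the calcium map $\psi$ is bounded and $C^1$, with $0\le\psi'\le\bar\psi$. In a set $\mathbb I$ of adapting compartments,

$$\epsilon\,\dot\omega_i=-\gamma_L\omega_i+k_L(g_i-\bar g_i)+\chi(\omega_i).\tag{5}$$

The constants $k_G,\gamma_G,k_L,\gamma_L,\epsilon$ are positive. The barrier $\chi$ is $C^1$ and nonincreasing on $(\bar\omega,\infty)$, where $\bar\omega>0$. It tends to $+\infty$ at $\bar\omega$ and vanishes outside a thin layer. For $i\notin\mathbb I$, the rate $\omega_i\ge\bar\omega$ is constant.

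We measure channels by $y_i=\omega_gg_i/s_i$, so that $\dot y_i=\omega_g(m_i-y_i)$. We consider states with $m_i,y_i\in[0,\kappa_i]$. This set is forward invariant, and solutions in it are bounded.

## 3. Stability of ion channel regulation

### 3.1 Limitation of the linearized analysis

Let $\Omega_i(y_i)$ be the value of $\omega_i$ at which the right-hand side of (5) vanishes. It is an increasing $C^1$ function. A star denotes an equilibrium value.

For each $i\in\mathbb I$, choose a compact interval $M_i\subset[0,\kappa_i]$ containing $m_i^*=y_i^*$, and define

$$a_i=\min_{M_i}\Omega_i,\qquad h_i^-=\min_{m,y\in M_i}\frac{m\,\Omega_i'(y)}{a_i},\qquad h_i^+=\max_{m,y\in M_i}\frac{m\,\Omega_i'(y)}{a_i}.$$

For $i\notin\mathbb I$, set $\Omega_i=a_i=\omega_i$ and $h_i^\pm=0$. When $M_i=\{m_i^*\}$, the two bounds coincide, and we call their value the *local loop gain* $h_i$. The lag of the adaptation and the strength of the global loop are measured by

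$$\tau=\frac{\epsilon\,\omega_g}{\gamma_L},\qquad \Gamma_i=\frac{k_G\bar\psi\,c_is_i}{\gamma_G\,\omega_g\,a_i}.$$

**Theorem 1.** *The closed loop (1), (2), (4), (5) has exactly one equilibrium. Take $M_i=\{m_i^*\}$. If $u^*>0$ and $\tau h_i+\Gamma_i<1$ for all $i$, the equilibrium is exponentially stable.*

Any local gain is therefore acceptable to the linearization, provided that adaptation is fast enough. The theorem gives no information on the size of the perturbations that the neuron can absorb.

### 3.2 A guarantee for every morphology

Let $e_i=\omega_i-\Omega_i(y_i)$ and $m_i^{\max}=\max M_i$. We measure the distance from equilibrium, in units of cargo, by

$$D=\sum_i\Big(|m_i-m_i^*|+\frac{a_i}{\omega_g}|y_i-y_i^*|\Big)+\frac{\epsilon}{\gamma_L}\sum_{i\in\mathbb I}m_i^{\max}|e_i|+\frac{|u-u^*|}{\gamma_G}.$$

The function $(1+1/h)\ln(1+h)$ increases from 1 to $\infty$ on $h>0$. Let $h_*=3.9215\ldots$ be the solution of

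$$(1+1/h_*)\ln(1+h_*)=2.\tag{6}$$

**Theorem 2.** *Make one of the following two choices, the same for all compartments:*

$$\text{(a)}\quad\theta_i=\frac{h_i^++h_i^-}{2h_*}+\frac{h_i^+-h_i^-}{2},\qquad\qquad\text{(b)}\quad\theta_i=\frac{h_i^+}{2}.$$

*Suppose that, for some $\sigma>0$,*

$$\theta_i+5\tau h_i^++\Gamma_i\le1-\sigma\quad\text{for all }i.\tag{7}$$

*Then $D(t)\le C\sigma^{-2}D(0)$ for as long as $m_i,y_i\in M_i$ for all $i\in\mathbb I$, where $C$ is an absolute constant. Every solution that stays in these intervals converges to the equilibrium.*

Neither the graph, nor the number of compartments, nor the fluxes appear in (7) or in $C$.

Choice (b) gives a global result. Suppose that the adapting compartments have finite capacity, and take $M_i=[0,\kappa_i]$. All solutions then converge if every $h_i^+<2$ and $\tau,\Gamma_i$ are small enough for (7).

Choice (a) is designed for short intervals, on which $\theta_i$ approaches $h_i/h_*$. The next section shows that this constant is exact.

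## 4. Set-point accuracy and oscillations

To compare morphologies, we fix the local controller and vary the rest of the neuron. For $h>1$, $K>0$ and small $\delta>0$, let $\mathcal C(h,K,\delta)$ be the class of closed loops in which $\tau\le\delta$, every $\Gamma_i\le\delta$, and every adapting compartment satisfies

$$|m_i^*-1|\le\delta,\qquad \Omega_i(y)=K\omega_g\big(1+h(y-1)\big)\ \text{ on }M_i=[1-2\delta,1+2\delta].\tag{8}$$

This is the law (5) away from the barrier, for instance with $s_i=\omega_g$, $\bar g_i=1-1/h$ and $k_L/\gamma_L=Kh\omega_g$. The parameter $K$ is the ratio of cargo turnover to channel turnover.

**Theorem 3.**

*(i) Let $h<h_*$. For every $K$ and every sufficiently small $\delta$, there is $r>0$ such that, in every member of $\mathcal C(h,K,\delta)$, all solutions with $D(0)<r$ converge to the equilibrium.*

*(ii) Let $h>h_*$. For every sufficiently large $K$, every sufficiently small $\delta$ and every $r>0$, the class $\mathcal C(h,K,\delta)$ contains an unbranched dendrite, with the exclusion law (3) and positive rates in both directions, that has:*

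- *a unique, exponentially stable equilibrium;*
- *a nonconstant periodic orbit on which $D<r$;*
- *an open set of initial states whose solutions satisfy $D(t)<r$ for all $t\ge0$ and do not converge.*

When the barrier is inactive, (5) gives $\gamma_L\omega_i^*=k_L(g_i^*-\bar g_i)$. Hence

$$\frac1{h_i}=\frac{g_i^*-\bar g_i}{g_i^*}.$$

The loop gain is thus the reciprocal of the relative set-point error. An error above $1/h_*=25.50\ldots\%$ comes with a region of attraction common to all morphologies. In the worst case, a smaller error does not.

The oscillation arises in a dendrite that carries its maximal current. A surplus of cargo then travels toward the soma as a jam, while a deficit travels outward as a gap. Compartments reached by a jam build up channels, and keep degrading at a raised rate after the jam has cleared. This creates a gap.

With suitable travel times, a jam of unit mass and profile $e^{-\omega_gt}$ returns as a gap with the same profile and mass $(1+1/h)\ln(1+h)-1$. The distal half of the dendrite turns the gap back into a jam. The pulse grows precisely when $h>h_*$.

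## 5. Conclusions

Under crowded transport, local degradation feedback faces a tradeoff between accuracy and robustness that the linearization does not detect. With fast adaptation, weak global feedback and a common channel turnover rate, the critical gain is $h_*$. Branches and loops do not lower this worst-case value, since unbranched dendrites already attain it.

The oscillating dendrites constructed here are long and finely tuned, and we do not claim that typical dendrites oscillate just above $h_*$. We have not decided the case $h=h_*$, nor whether the global constant 2 is optimal. Compartment-dependent channel turnover also remains open.

## 6. Proofs

We rescale time so that $\omega_g=1$. Auxiliary symbols are local to each proof.

### Proof of Theorem 1

Substitute $y=m$, $\omega_i=\Omega_i(m_i)$ and the steady value of $u$ into (1). The resulting vector field leaves a compact convex set invariant, so it has a zero.

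For uniqueness, take two equilibria with $u\le\tilde u$, and sum (1) over $S=\{i:m_i>\tilde m_i\}$. At $m$, the net flux out of $S$ is at least as large as at $\tilde m$. The degradation is strictly larger unless $S$ is empty. Both sums vanish, so $m\le\tilde m$. Then (4) gives $u\ge\tilde u$, and exchanging roles gives $m=\tilde m$.

Suppose that the linearization has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Eliminating the other variables, the $m$-component $\xi\neq0$ of the eigenvector satisfies

$$\Big(s+a_i+\frac{a_ih_i}{(1+s)(1+\tau_is)}\Big)\xi_i=(L\xi)_i+\mathbf 1_{i=1}\upsilon,\qquad|\upsilon|\le\sum_ia_i\Gamma_i|\xi_i| .$$

Here $0\le\tau_i\le\tau$, and $L$ has nonnegative off-diagonal entries and zero column sums. The quantity

$$\frac1{(1+s)(1+\tau_is)}=\frac1{1+s}-\frac{\tau_is}{(1+s)(1+\tau_is)}$$

has real part at least $-\tau$. Multiply row $i$ by $\bar\xi_i/|\xi_i|$, or by zero if $\xi_i=0$, and add the real parts. This gives $\sum_ia_i(1-\tau h_i-\Gamma_i)|\xi_i|\le0$, a contradiction. ∎

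### Proof of Theorem 2

We construct a norm on time signals that every monotone flux dissipates. Its subgradients serve as multipliers, in the spirit of Zames and Falb (1968).

The norm is a transport cost with concave distance, and Lemma 1 is a version of the non-crossing rule for such costs (McCann, 1999; Delon et al., 2012). The submodularity in Lemma 2 is of the kind studied by Fujishige (1984). The conclusion of that lemma is related to complete accretivity (Bénilan and Crandall, 1991). We prove both lemmas directly.

**Part 1: a norm dissipated by transport**

Put $\mu=\sigma/20$ and $\Psi(t)=\Psi_0(t)+\mu t$, where

$$\Psi_0(t)=\ln\big(1+h_*(1-e^{-t})\big)\ \text{ in case (a)},\qquad\Psi_0(t)=1-e^{-t}\ \text{ in case (b)}.$$

The function $\Psi$ is strictly increasing and strictly concave.

Fix a horizon $T$ and sample all signals at the times $\Delta,2\Delta,\dots,T$. For an interval $I$ of sample indices, let $|I|$ be $\Delta$ times its cardinality. Define

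$$\|X\|=\min\Big\{\sum_I|\lambda_I|\,\Psi(|I|)\ :\ X=\sum_I\lambda_I\mathbf 1_I\Big\}.$$

This norm satisfies

$$\mu\Delta\sum_l|X_l|\le\|X\|\le\Psi'(0)\,\Delta\sum_l|X_l|.\tag{9}$$

Delaying a signal, with zeros inserted at the start and truncation at $T$, does not increase its norm. Hence neither does causal convolution with a nonnegative kernel of mass at most one.

We say that $p$ *calibrates* $X$ if $\langle p,Z\rangle\le\|Z\|$ for all $Z$, with equality at $Z=X$. Every $X$ has such a $p$.

**Lemma 1.** *Let $f(0)=0$. Then $\|f(X)\|\le\operatorname{Lip}(f)\|X\|$. If $f$ is nondecreasing and $p$ calibrates $X$, then $p$ calibrates $f(X)$.*

*Proof.* In an optimal decomposition, any two intervals are nested or disjoint. To see this, suppose that $I$ and $J$ overlap without being nested.

- If their coefficients have the same sign, the identity $\mathbf 1_I+\mathbf 1_J=\mathbf 1_{I\cup J}+\mathbf 1_{I\cap J}$ lowers the cost, by strict concavity.
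- If the signs differ, the identity $\mathbf 1_I-\mathbf 1_J=\mathbf 1_{I\setminus J}-\mathbf 1_{J\setminus I}$ lowers it, by strict monotonicity.

Let $x_I=\sum_{J\supseteq I}\lambda_J$. Telescoping along nested intervals gives

$$f(X)=\sum_I\big(f(x_I)-f(x_I-\lambda_I)\big)\mathbf 1_I .$$

This proves the first claim. For the second, calibration forces $\langle p,\mathbf 1_I\rangle=\operatorname{sign}(\lambda_I)\Psi(|I|)$ whenever $\lambda_I\ne0$. Each new coefficient vanishes or has the sign of $\lambda_I$. So $\langle p,f(X)\rangle$ equals the cost of the new decomposition, which is at least $\|f(X)\|$. ∎

**Lemma 2.** *Let $p$ calibrate $X$ and let $q$ calibrate $Y$. If $\phi$ is nondecreasing in its first argument, nonincreasing in its second, and $\phi(0,0)=0$, then $\langle p-q,\phi(X,Y)\rangle\ge0$.*

*Proof.* Add an index 0 at which all signals vanish. Extend each vector of the dual unit ball to this index so that its entries sum to zero. Write $p(S)=\sum_{l\in S}p_l$, and let $\nu(S)$ be the maximum of $p(S)$ over the ball.

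By Lemma 1, a vector that calibrates a signal attains $\nu$ on all superlevel sets of that signal. Apply this to $\mathbf 1_A+\mathbf 1_B$ minus its value at index 0. One vector then attains both $\nu(A\cup B)$ and $\nu(A\cap B)$, so

$$\nu(A\cup B)+\nu(A\cap B)\le\nu(A)+\nu(B).$$

It suffices to prove $p(U)\ge q(U)$ for each set $U=\{\phi(X,Y)>z\}$, and then to integrate over $z$. Let $x_1<\dots<x_d$ be the values of $X$, and put

$$A_k=\{X\ge x_k\},\qquad B_k=\{\phi(x_k,Y)\le z\}.$$

Let $A_{d+1}=\emptyset$, and let $B_0=A_1$ be the whole index set. Both sequences decrease, and the $B_k$ are superlevel sets of $Y$. The set $U$ is the disjoint union of the sets $(A_k\setminus A_{k+1})\setminus B_k$. It is also the disjoint union of the sets $A_k\cap(B_{k-1}\setminus B_k)$. Therefore

$$\begin{aligned}p(U)&=\sum_k\big[\nu(A_k)-p\big(A_{k+1}\cup(A_k\cap B_k)\big)\big]\\&\ge\sum_k\big[\nu(A_k)-\nu(A_{k+1})-\nu(A_k\cap B_k)+\nu(A_{k+1}\cap B_k)\big],\\[1mm] q(U)&=\sum_k\big[q\big(B_k\cup(A_k\cap B_{k-1})\big)-\nu(B_k)\big]\\&\le\sum_k\big[\nu(A_k\cap B_{k-1})-\nu(A_k\cap B_k)\big].\end{aligned}$$

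After telescoping, the two bounds are equal. ∎

**Part 2: the channel filter**

The sampled channel filter is $(\mathcal FX)_l=(1-e^{-\Delta})\sum_{j\le l}e^{-(l-j)\Delta}X_j$. We claim that

$$\Delta\sum_l|(X-\mathcal FX)_l|\le\frac{2\|X\|}{\Psi_0(\infty)},\tag{10}$$

$$\|X-\mathcal FX\|\le(1+1/h_*+2\mu)\|X\|\quad\text{in case (a)},\tag{11}$$

$$\|X-\mathcal FX\|+\|\mathcal FX\|\le(2+2\mu+\Delta)\|X\|\quad\text{in case (b)}.\tag{12}$$

By the triangle inequality, it suffices to take $X=\mathbf 1_I$. Let $d=|I|$ and $v=1-e^{-d}$. Since $\Psi_0(d)$ is concave as a function of $v$, we have $v\le\Psi_0(d)/\Psi_0(\infty)\le\Psi(d)$.

The signal $X-\mathcal FX$ takes the values $e^{-\Delta},e^{-2\Delta},\dots$ on $I$, and the values $-ve^{-\Delta},-ve^{-2\Delta},\dots$ afterward. This gives (10). Decomposing both pieces into their level sets gives

$$\|X-\mathcal FX\|\le\int_0^de^{-t}\,d\Psi_0+v\int_0^\infty e^{-t}\,d\Psi_0+2\mu v.\tag{13}$$

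In case (a), direct integration yields

$$\int_0^de^{-t}\,d\Psi_0=(1+1/h_*)\Psi_0(d)-v .$$

By (6), this equals 1 at $d=\infty$. The first two terms of (13) therefore add up to $(1+1/h_*)\Psi_0(d)$ for every pulse length $d$. This proves (11).

In case (b), the right side of (13) is $v(1+e^{-d}/2+2\mu)$. For $0<z<v$, the set $\{\mathcal FX>z\}$ is an interval of length at most $\Delta+d+\ln(v/z)$. Integrating over $z$ gives

$$\|\mathcal FX\|\le v(\Delta+1-e^{-d}/2)+\mu d .$$

Adding the two bounds proves (12).

**Part 3: the closed loop**

Suppose that $m_i,y_i\in M_i$ on $[0,T]$ for all $i\in\mathbb I$. Write $\xi_i=m_i-m_i^*$ and $\eta_i=y_i-y_i^*$, and let $p_i$ calibrate the samples of $\xi_i$. Below, $C$ denotes absolute constants, and $o(1)$ refers to $\Delta\to0$ with $T$ fixed. Condition (7) implies $h_i^+<4$, $\tau h_i^+<1$ and $\Gamma_i<1$.

We subtract the equilibrium from (1), pair equation $i$ with $p_i$, and sum over $i$. By Lemma 2, the transport terms contribute a nonpositive amount. We now estimate the other terms, using

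$$\|\eta_i-\mathcal F\xi_i\|\le C|\eta_i(0)|+o(1).$$

The index $i$ is omitted where possible.

*Part 3.a: the derivative.* Up to a uniform error $o(\Delta)$, the signal $\xi-\Delta\dot\xi$ is $\xi$ delayed by one sample, with $\xi(0)$ inserted. Thus

$$\|\xi\|-\Delta\langle p,\dot\xi\rangle\le\|\xi-\Delta\dot\xi\|\le\|\xi\|+C\Delta|\xi(0)|+o(\Delta).$$

Hence $\langle p,\dot\xi\rangle\ge-C|\xi(0)|-o(1)$.

*Part 3.b: degradation.* In case (b), replace $h^-$ by zero. Put $w=h^+-h^-$ and write

$$m\Omega(y)-m^*\Omega(y^*)=a\big(\xi+h^-\eta+F(\xi,\eta)\big).$$

Then $F(0,0)=0$, $\partial_\xi F\ge0$ and $0\le\partial_\eta F\le w$. Let $q$ calibrate $\eta$, so that $-q$ calibrates $-\eta$. Two applications of Lemma 2 give

$$\langle p+q,F\rangle\ge0,\qquad\langle q-p,\,w\eta-F\rangle\ge0.$$

Their sum is $2\langle p,F\rangle\ge w(\langle p,\eta\rangle-\|\eta\|)$. Since $\langle p,\eta\rangle\ge\|\xi\|-\|\xi-\eta\|$, we obtain

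$$\begin{aligned}\langle p,\xi+h^-\eta+F\rangle&\ge\|\xi\|-\frac{h^++h^-}2\big(\|\xi-\eta\|-\|\xi\|\big)-\frac w2\|\eta\|\\&\ge(1-\theta-8\mu)\|\xi\|-C|\eta(0)|-o(1).\end{aligned}$$

The last step uses (11) and $\|\mathcal F\xi\|\le\|\xi\|$ in case (a). It uses (12) in case (b).

*Part 3.c: the adaptation lag.* The barrier is nonincreasing, so $\frac d{dt}|e|\le-|e|/\tau+\Omega'(y)|\dot\eta|$. Hence

$$m^{\max}\Big(\tau|e(T)|+\int_0^T|e|\Big)\le\tau m^{\max}|e(0)|+\tau ah^+\int_0^T|\xi-\eta|.\tag{14}$$

In both cases $2\Psi'(0)/\Psi_0(\infty)<5$. So (9) and (10) give

$$\|me\|\le5\tau ah^+\|\xi\|+C\big(\tau m^{\max}|e(0)|+a|\eta(0)|\big)+o(1).$$

*Part 3.d: synthesis.* Equation (4) filters the calcium deviation with a positive kernel of mass $k_G/\gamma_G$. By Lemma 1,

$$\|u^+-(u^*)^+\|\le\sum_ia_i\Gamma_i\|\xi_i\|+CD(0)+o(1).$$

*Part 3.e: conclusion.* Combining these estimates with (7) gives

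$$\frac\sigma2\sum_ia_i\|\xi_i\|\le CD(0)+o(1).$$

Use (9) and let $\Delta\to0$:

$$\sum_ia_i\int_0^T|\xi_i|\le C\sigma^{-2}D(0).\tag{15}$$

The filter equations give

$$|\eta_i(T)|+\int_0^T|\eta_i|\le|\eta_i(0)|+\int_0^T|\xi_i|,$$

$$\frac{|u(T)-u^*|}{\gamma_G}+\int_0^T|u-u^*|\le\frac{|u(0)-u^*|}{\gamma_G}+\sum_ia_i\Gamma_i\int_0^T|\eta_i|.$$

Since transport does not expand $\ell^1$ distances,

$$\frac d{dt}\sum_i|\xi_i|\le|u-u^*|+\sum_{i\in\mathbb I}\big(a_ih_i^+|\eta_i|+m_i^{\max}|e_i|\big).$$

Together with (14) and (15), these inequalities give $D(T)\le C\sigma^{-2}D(0)$.

If (15) holds for all $T$, each $\xi_i$ is integrable and uniformly continuous, so it tends to zero. Then $\eta_i$, $e_i$ and $u-u^*$ tend to zero as well. ∎

### Proof of Theorem 3

For (i), note that $h_i^\pm\to h$ in the adapting compartments as $\delta\to0$. So, for small $\delta$, condition (7) holds in case (a) with one $\sigma$ for the whole class. Choose $r$ such that

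$$C\sigma^{-2}r<\delta\min\{1,K(1-2h\delta)\}.$$

By Theorem 2, a solution with $D(0)<r$ cannot leave the intervals $M_i$, and it converges.

For (ii), fix $h>h_*$. We first build an oscillation in a piecewise linear model of cell transmission type (Daganzo, 1994). We then realize that model with the law (3).

**Part 1: the cell model**

Let $V=K^2$. A *wing* is a row of cells $j=1,\dots,N$ with contents $x_j\in\mathbb R$ and an input $p_0\ge0$:

$$\dot x_j=r_j-r_{j+1}-d_j,\qquad r_j=\max(p_{j-1},q_j),\qquad q_j=Vx_j^-,\qquad q_{N+1}=0 .$$

A *passive* cell has $p_j=Kx_j^+$ and $d_j=0$. There are $n$ *active* cells, the last of which is cell $N$. The $k$th active cell has a height $H_k>0$ and a channel variable $z_k$, with

$$p_j=V(x_j-H_k/K)^+,\qquad d_j=Kx_j+hz_k,\qquad\dot z_k=Kx_j-z_k .$$

The model consists of two identical wings, the second marked by tildes, and a hub $x_0$:

$$\dot x_0=\tilde r_1-r_1-\lambda x_0,\qquad p_0=V(x_0-b)^+,\qquad\tilde p_0=V(-x_0-b)^+ .$$

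It is symmetric under exchanging the wings and reversing the sign of $x_0$. We need two estimates.

*Comparison.* The *defect* of a piecewise smooth curve $(\hat x,\hat z)$ is the integral of its $\ell^1$ residual in these equations, plus the sizes of its jumps. The fluxes do not expand $\ell^1$ distances. Moreover, the terms $K|x_j-\hat x_j|$ cancel between the $x$ and $z$ equations. The $\ell^1$ distance between a solution and the curve therefore increases by at most

$$\text{defect}+h\int\sum|z_k-\hat z_k|,\tag{16}$$

where the sum covers both wings.

*Bound for one wing.* Put

$$P=\sum_jx_j^+,\qquad Q=\sum_jx_j^-,\qquad Z^\pm=\sum_kz_k^\pm,\qquad X^\pm=\sum_{j\text{ active}}Kx_j^\pm,$$

and let $W=P+Q+Z^++Z^-$. Almost everywhere,

$$\dot P\le p_0-X^++hZ^-,\qquad\dot Z^\pm\le X^\pm-Z^\pm,\qquad\tfrac d{dt}x_j^-\le q_{j+1}-q_j+hz_k^+ .\tag{17}$$

The last term is present only in active cells. Summing the third inequality from cell $j$ onward gives $\int q_j\le Q(0)+h\int Z^+$. Also $X^-=K^{-1}\sum_{j\text{ active}}q_j$. For $K\ge2nh^2$, integration of (17) therefore gives

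$$W(t)+\int_0^t(Z^++Z^-)+\max_j\int_0^tq_j\le C\Big(W(0)+\int_0^tp_0\Big),\tag{18}$$

where $C$ depends only on $h$. The same bound holds for any final portion of a wing.

**Part 2: choice of parameters**

Define

$$R(A)=h\int_0^1\frac{A-S}{A+hS}\,dS=(1+1/h)A\ln(1+h/A)-1 .$$

This function is increasing, strictly concave and bounded. Since $h>h_*$, we have $R(1)>1$.

Fix $0<b<\min\{1/4,R(1)-1\}$. There is $A_b>1$ with $R(A_b)-b=A_b$ and $R'(A_b)<1$. Fix $0<\ell\le b/(16h)$ so small that $A>1$ and $R'(A)\le\vartheta<1$ throughout $J=[A_b-2\ell,A_b+2\ell]$.

The remaining parameters are chosen in this order: $\lambda$ small, $\eta$ small with $1/\eta$ an integer, $L$ large, and $K$ large. In Parts 2 and 3, constants $C$ may depend on $h,b,\ell,\lambda$, but not on $\eta,L,K$. The notation $o(1)$ refers to $K\to\infty$.

Take $H_n=\eta$ and $H_k=\eta^2$ for $k<n$, with $n$ chosen so that the heights sum to 1. Let $S_k=H_1+\dots+H_k$, $S_0=0$ and $\beta=\lambda b$. For $A\in J$, define

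$$f_k(t)=\big(Ae^{-t}-\beta-S_k(1+h-he^{-t})\big)^+\,\mathbf 1_{t\ge0}.$$

This is the part of an exponential pulse left after the hub and $k$ active cells have been supplied. Its support is $[0,t_k]$, where

$$t_k(A)=\ln\frac{A+hS_k}{\beta+(1+h)S_k},\qquad t_0>t_1>\dots>t_n>0 .$$

Let $A_+=\max J$, $\sigma_0=0$, and $\sigma_k=L-t_k(A_+)$ for $k\ge1$. Before active cell $k$, place a stretch of $\lceil K(\sigma_k-\sigma_{k-1})\rceil$ passive cells. Thus $N=O(K)$.

On positive signals, this stretch acts as convolution with a gamma density. Its mean tends to $\sigma_k-\sigma_{k-1}$ and its variance tends to zero. In the limit, the pulse reaches active cell $k$ at time $\sigma_k$ and stops overflowing from it at time

$$T_k=\sigma_k+t_k(A)=L-\ln\frac{A_++hS_k}{A+hS_k}.$$

For every $A\in J$, we have $L-4\ell\le T_1\le\dots\le T_n\le L$.

Let $\Lambda$ be the compact convex set defined by

$$\begin{gathered}P+Q\le\eta^{7/4},\qquad z_n\ge\eta^{5/4},\qquad Z^-\le\eta^3,\qquad\tilde W\le\eta^2,\\ |x_0|\le b/2,\qquad\Big|h\sum_kz_k-x_0-b-A_b\Big|\le\ell .\end{gathered}$$

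Let $\tilde\Lambda$ be its image under the symmetry.

**Lemma 3.** *Every solution starting in $\Lambda$ satisfies the inequalities defining $\tilde\Lambda$, with a uniform positive margin, at a time in $[L,L+1]$ that depends continuously on the initial state.*

**Part 3: proof of Lemma 3**

We argue up to the first time at which $x_0=b$, so that $p_0=0$. Part 3.c shows that this time is not reached in the interval considered.

*Part 3.a: the first wing discharges exponentially.* By (17) and (18), $\int X^-=o(1)$. Hence both $Z^-$ and $\int Z^-$ are at most $\eta^3+o(1)$, and $z_n(t)\ge\eta^{5/4}e^{-t}-o(1)$.

Let $M=\max\{0,\max_j\sum_{i\ge j}x_i\}$. When $M>0$, a maximizing index satisfies $x_j\ge0$, and either $j=1$ or $x_{j-1}\le0$. Thus $r_j=0$, and

$$\dot M\le-hz_n+hZ^-+X^- .$$

Set $t_c=\eta^{1/4}$. Since $h\int_0^{t_c}z_n>\eta^{3/2}$ and $M(0)\le\eta^{7/4}$, the function $M$ reaches zero before $t_c$. From then on, $M\le C\eta^3+o(1)$.

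Multiply the third inequality of (17) by $j$ and sum over $j$. This gives $\int Q\le CN/V=o(1)$. Since also $\dot Q\le C$, we have $Q=o(1)$ uniformly for $t\ge t_c$.

Now $P\le M+Q$, so (17) gives $\int_{t_c}^tX^+\le C\eta^3+o(1)$. With $\hat z_k=z_k(t_c)e^{-(t-t_c)}$, we conclude that, for $t\ge t_c$,

$$P+Q+\sum_k|z_k-\hat z_k|+\int_{t_c}^t\sum_k|z_k-\hat z_k|\le C\eta^3+o(1).\tag{19}$$

During $[0,t_c]$, (17) and (18) show that $\sum z_k$ and $x_0$ change by at most $C\eta^{1/4}$. In particular, $\tilde p_0=0$ on this interval and $\tilde W(t_c)\le C\eta^2$.

*Part 3.b: an approximate solution.* We define a curve starting at $t_c$. In the first wing, use $\hat z_k$ as above, and set $\hat x_j=-(h/V)\sum\hat z_k$, summing over the active cells at or beyond $j$. These sums are positive because $z_n(t_c)>Z^-(t_c)$. This part of the curve has defect $o(1)$. It draws the flux $E=h\sum_k\hat z_k$ from the hub.

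Start the hub at $x_0(t_c)$ and let it obey $\dot{\hat x}_0=-E-\lambda\hat x_0$. It reaches $-b$ transversally at a time $t_s\le1$, which depends continuously on the initial state. Put $A=E(t_s)$. Since $\frac d{dt}(E-\hat x_0)=\lambda\hat x_0$,

$$|A-A_b|\le\ell+\lambda+C\eta^{1/4}.\tag{20}$$

In particular, $A\in J$.

For the rest of Part 3.b, measure time from $t_s$, so that $E=Ae^{-t}$. On $[0,t_0]$, set $\hat x_0=-b-f_0/V$. The hub then feeds $f_0$ to the second wing. The curve in that wing starts from zero and is defined as follows.

- The channel variable $\zeta_k$ solves $\dot\zeta_k=H_k\mathbf 1_{[\sigma_k,T_k)}-\zeta_k$.
- Before $T_k$, passive stretch $k$ is the linear chain driven by $f_{k-1}(t-\sigma_{k-1})$.
- Active cell $k$ has content zero before $\sigma_k$, and content $H_k/K+f_k(t-\sigma_k)/V$ on $[\sigma_k,T_k)$.
- From $T_k$ on, active cell $k$ and each cell of stretch $k$ have content $-(h/V)\sum_{i\ge k,\ T_i\le t}\zeta_i$.

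After $t_0$, let the hub obey $\dot{\hat x}_0=\tilde E-E-\lambda\hat x_0$, where $\tilde E=h\sum_{T_k\le t}\zeta_k\le h$. On this interval $E\le\beta$, and $\tilde E$ vanishes before $L-4\ell$. So $\hat x_0$ stays in $[-b,b/4]$ until time $L$.

We now bound the defect. On $[0,t_k]$,

$$f_{k-1}=f_k+H_k+hH_k(1-e^{-t}).$$

This is the balance equation of active cell $k$, up to an $L^1$ error $o(1)$. After $T_k$, the fluxes balance up to $o(1)$ because the times $T_k$ are ordered. The terms of size $1/K$ or $1/V$ prescribed above have total variation $O(n/K+N/V)=o(1)$.

The only other defect is the cargo removed from stretch $k$ at time $T_k$. It equals

$$\int_{t_k}^{t_{k-1}}f_{k-1}+o(1)\le\frac{(1+h)^2}{\beta}H_k^2+o(1).$$

Since $\sum H_k^2\le2\eta^2$, the total defect is at most $C\eta^2+o(1)$. The initial mismatch at $t_c$ obeys the same bound.

*Part 3.c: the solution follows the curve.* We return to the original clock, and bound the integral in (16) independently of $L$. For the first wing, this is (19).

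For the second wing, $\frac d{dt}x_0^-\le q_1-\tilde p_0$ gives $\int\tilde p_0\le C$. In its first passive stretch, $\frac d{dt}\tilde x_j^+\le\tilde p_{j-1}-\tilde p_j$, so the positive parts are dominated by the linear chain. The input to the first active cell before time $\sigma_1-1$ therefore has integral at most $\eta^2+o(1)$. Apply (18) from that cell onward:

$$\int_0^{\sigma_1-1}\sum_k|\tilde z_k|\le C\eta^2+o(1).$$

The variables $\zeta_k$ vanish on this interval. The remaining time until $t_s+L$ is at most $t_0(A_+)+2\le C$. By (16) and Grönwall's inequality, the solution stays within $C\eta^2+o(1)$ of the curve until $t_s+L$. In particular, $x_0<b$ throughout.

*Part 3.d: the final state.* At time $t_s+L$, up to terms $o(1)$,

$$\tilde P+\tilde Q\le C\eta^2,\qquad\tilde z_n\ge\eta/C-C\eta^2,\qquad\tilde Z^-\le\eta^2e^{-L},\qquad W\le C(\eta^3+e^{-L}).$$

The third bound follows from (17) and (18), and the fourth from (19).

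As $L\to\infty$, both $E$ and $\hat x_0$ tend to zero at time $t_s+L-4\ell$. So the final hub value satisfies $|x_0|\le b/3$. Integrating the hub equation over the last $4\ell$ time units also shows that $h\sum\zeta_k+\hat x_0$ ends within $\lambda$ of

$$h\sum_kH_k(1-e^{-t_k})=h\sum_kH_k\frac{A-\beta-S_k}{A+hS_k}.$$

This Riemann sum is within $h\lambda+C\eta$ of $R(A)$. By (20),

$$\Big|h\sum_k\tilde z_k+x_0-b-A_b\Big|\le\vartheta\ell+(h+2)\lambda+C\eta^{1/4}+o(1).$$

With the stated order of choices, the right side is below $\ell$. All inequalities defining $\tilde\Lambda$ then hold with a uniform margin. This proves Lemma 3.

**Part 4: realization by exclusion transport**

*Part 4.a: main compartments.* Fix $K$. Arrange in a line the soma, cells $N,\dots,1$ of the first wing, the hub, cells $1,\dots,N$ of the second wing, and a terminal compartment. We call these the *main* compartments. All except the soma have capacity 2.

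For small $\rho>0$, write $m=1+\rho x$ up to and including the hub, and $m=1-\rho\tilde x$ beyond it. Active cells adapt according to (8), with $y=1+\rho z/K$ or $y=1-\rho\tilde z/K$. For now, let $\omega=\Omega(y)$. The degradation flux of an active cell in the first wing is then

$$K+\rho(Kx+hz)+O(\rho^2),$$

and the second wing is symmetric.

Give the soma, the hub and the passive cells the degradation rates $1$, $\lambda$ and $0$, respectively. Choose nominal link fluxes $F>V$, a terminal degradation rate and a constant synthesis rate $u_0$ that balance the state $m\equiv1$.

The cell model asks each link to carry $F-\rho r$, where $r$ is the corresponding $r_j$ or $\tilde r_j$. In terms of the upstream and downstream concentrations $m$ and $m'$, this flux is

$$\min\{F,\ F+\alpha(m-m_\circ),\ F-\alpha'(m'-m_\circ')\}.\tag{21}$$

Here $\alpha,\alpha'\in\{K,V\}$, and $m_\circ\le1\le m_\circ'$ are within $O(\rho)$ of 1.

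On the two end links, the term involving the soma or the terminal compartment is absent. The deviations in these two compartments are stable linear filters of $r_{N+1}$ and $\tilde r_{N+1}$, and they do not act on the other cells. Lemma 3 remains true after adding a large enough interval for each of them to $\Lambda$ and $\tilde\Lambda$.

*Part 4.b: links.* Replace each link by a chain of $3\nu-1$ compartments of capacity $\kappa$, for now without degradation. Let $w_l\in[0,1]$ be their occupancies, and put

$$w_0=a\,\frac m{m_\circ},\qquad 1-w_{3\nu}=a'\,\frac{2-m'}{2-m_\circ'} .$$

Bond $l=1,\dots,3\nu$ carries the flux $\mu_lw_{l-1}(1-w_l)$, which has the form (3). On the three thirds of the chain, take $\mu_l$ equal to

$$\frac F{a(1-a)},\qquad4F,\qquad\frac F{a'(1-a')} .$$

Choose $a\in(0,\frac12)$ with $F(1-2a)/(1-a)=\alpha$, and choose $a'$ likewise from $\alpha'$. For an absent term, take instead $a=\frac18$ and $m_\circ=\frac12$, or $a'=\frac18$ and $m_\circ'=\frac32$.

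A steady flux $\Phi$ satisfies $w_l=1-\Phi/(\mu_lw_{l-1})$. Each iterate has negative derivative in $\Phi$. So the steady state is unique and depends smoothly on $(m,m')$ near $(1,1)$. As $\nu\to\infty$, uniformly near that point,

$$\Phi\to\min\{F,\ \mu_1w_0(1-w_0),\ \mu_{3\nu}w_{3\nu}(1-w_{3\nu})\}.\tag{22}$$

This is the familiar mean-field behavior of exclusion chains (Derrida et al., 1992). To verify it, write

$$w_l-w_{l-1}=\frac{w_{l-1}(1-w_{l-1})-\Phi/\mu_l}{w_{l-1}} .$$

If $\Phi$ exceeds the first or second entry of (22) by a fixed amount, $w_l$ drops by a fixed amount at every bond of the middle or first third, respectively. This is impossible for large $\nu$. The third entry is handled by reading the vacancies $1-w_l$ from right to left.

If $\Phi$ is below all three entries by a fixed amount, $w_l$ rises above $\frac12$ within the first third and stays above it. By symmetry, $w_{2\nu}<\frac12$, a contradiction. This proves (22).

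The limit (22) agrees with (21) up to $O(\rho^2)$. Choose $\rho$ small and then $\nu$ large. With steady link fluxes, the rescaled vector field is then as close as desired to the cell model on a given compact set.

Next, complete a solution of this reduced system with the steady occupancies. The resulting curve has defect $O(\kappa)$ in the full system. Any other initial occupancies differ from the steady ones by $O(\kappa)$ in mass. Transport is $\ell^1$ nonexpansive whatever its rates, so Grönwall's inequality gives an error $O(\kappa)$ on $[0,L+1]$. Choose $\kappa$ small.

*Part 4.c: the full closed loop.* We make three further perturbations, each arbitrarily small on $[0,L+1]$.

1. Replace the zero degradation rates by a small $\bar\omega$, and add small reverse transport rates. Take a barrier that vanishes above $2\bar\omega$.
2. Restore (5) with small $\epsilon$. The bounds $|e_i|\le\rho$ are preserved, and $\int|e_i|=O(\tau)$ by (14).
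3. Restore (4), with a target above $\psi(0)$ and $k_G/\gamma_G=u_0/([Ca^{2+}]_{\rm target}-\psi(0))$. For small $c>0$, an arbitrarily short interval around $u_0$ is preserved, and all $\Gamma_i$ are arbitrarily small.

Consider the states whose main variables lie in $\Lambda$, whose link occupancies are arbitrary, and whose $e_i$ and $u$ obey these bounds. For each nonadapting compartment, let $y_i$ lie in an interval of length $O(\rho)$ or $O(\kappa)$ that contains the range of $m_i$.

These states form a compact convex set with nonempty interior. By the margin in Lemma 3, two successive half-cycles map this set continuously into itself. No solution starting in it converges, because $h\sum z_k$ is alternately above 1 and at most $h\eta^2$. Brouwer's theorem gives a fixed point of the map, and hence a nonconstant periodic orbit.

*Part 4.d: location of the equilibrium.* Choose main concentrations $\bar m_i\ge1$, all within $O(\rho)$ of 1, for which the fluxes (21), counted from the terminal end, fall short of their nominal values by $0,\rho,2\rho,\dots$. Take the deviations in the two end compartments to be large multiples of $\rho$. Give the links their steady occupancies.

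With $y=\bar m$ and $e=0$, every main compartment then has net rate at most $-\rho/2$. The total imbalance in the links is below $\rho/4$ if the perturbations in Part 4.c are small enough. Sum over $\{i:m_i^*>\bar m_i\}$, as in the proof of Theorem 1. This shows that the set contains no main compartment. The symmetric argument gives a lower bound.

Thus $m_i^*=1+O(\rho)$ in all main compartments. Taking the successive parameters small enough places the system in $\mathcal C(h,K,\delta)$ and gives $D<r$ along all the solutions above. Finally, Theorem 1 shows that the equilibrium is unique and exponentially stable. ∎
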